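# On the iteratively regularized predictor–corrector algorithm: a sharp decay condition and order-optimal rates with a weighted corrector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictor–corrector algorithm of Smirnova and Bakushinsky estimates a parameter and a state by alternating two Gauss–Newton steps. We prove a local error bound for this algorithm and for a version that weights the data in the corrector. We assume Lipschitz derivatives, a well-posed state step, small initial, source and noise terms, and a decay condition on the regularization sequence, whose constant is sharp.

If the observation operator also satisfies a link condition of order $p\in[0,1]$, suitable weights permit geometric decay. With a posteriori stopping, the error is then $O(\delta^{2\mu/(2\mu+1+p)})$ after $O(\log(1/\delta))$ steps, for small Hölder sources with $1/2\le\mu\le(1+p)/2$. For models affine in the parameter the range is $0<\mu\le(1+p)/2$, and local convergence needs no smoothness of the source. On a diagonal model these rates are optimal, and for $p>0$ the unweighted algorithm needs a power of $1/\delta$ steps to reach them. We also show that the original convergence theorem has incompatible hypotheses, and that its rates can fail without additional assumptions.

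**Keywords:** iterative regularization, parameter identification, alternating minimization, convergence rates

## 1. Introduction

### 1.1. Scope

A Newton-type method for parameter identification usually solves, at each step, either the model equation or a coupled system for parameter and state. The predictor–corrector algorithm (PCA) of Smirnova and Bakushinsky [1] does neither: it updates the two unknowns in turn. This paper gives conditions under which such an iteration regularizes the problem. It also shows that, for a class of smoothing observations, one scalar weight reduces the number of steps from polynomial to logarithmic.

### 1.2. Constrained least squares problem

Let $\mathcal X,\mathcal Y,\mathcal Z,\mathcal H$ be real Hilbert spaces. We seek a parameter $\theta\in\mathcal X$ and a state $u\in\mathcal Y$ with

$$G(\theta,u)=g\in\mathcal Z,\qquad B(u)=d\in\mathcal H. \tag{1.1}$$

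The available data $d_\delta$ satisfy $\|d-d_\delta\|\le\delta$. The second equation is therefore fitted by least squares, with the first as a constraint.

### 1.3. Proposed algorithm

Let $\alpha_0\ge\alpha_1\ge\dots>0$ and $1\le\beta_0\le\beta_1\le\dots$, and let $\bar\theta$ be a reference parameter. Given $q_k=(\theta_k,u_k)$, the predictor is

$$\theta_{k+1}=\theta_k-[G_\theta'^*G_\theta'+\alpha_kI]^{-1}\{G_\theta'^*(G-g)+\alpha_k(\theta_k-\bar\theta)\}, \tag{1.2}$$

with $G$ and $G'_\theta$ evaluated at $(\theta_k,u_k)$. The corrector is

$$u_{k+1}=u_k-[G_u'^*G_u'+\beta_{k+1}^2B'^*B']^{-1}\{G_u'^*(G-g)+\beta_{k+1}^2B'^*(B-d_\delta)\}, \tag{1.3}$$

with all operators evaluated at $(\theta_{k+1},u_k)$.

The algorithm of [1] is the case $\beta_k\equiv1$. That paper allows a penalty $\|T(\theta-\bar\theta)\|^2$ with $T$ bounded and $T^*T\ge\lambda I>0$. This reduces to (1.2) when $\mathcal X$ is given the equivalent norm $\|T\cdot\|$.

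### 1.4. Convergence results

Fix a solution $\hat q=(\hat\theta,\hat u)$ of (1.1) and a radius $\eta>0$. Put

$$\xi=\hat\theta-\bar\theta,\quad e_k=q_k-\hat q,\quad K=G'_\theta(\hat q),\quad L=G'_u(\hat q),\quad M=B'(\hat u),$$

and $\mathcal O=\{(\theta,u):\|\theta-\hat\theta\|<\eta,\ \|u-\hat u\|<\eta\}$.

Theorem 2.5 of [1] uses the source condition

$$\xi=K^*v \tag{1.4}$$

and concludes, for exact data, that

$$\|\theta_k-\hat\theta\|=O(\sqrt{\alpha_k}),\qquad\|u_k-\hat u\|=O(\alpha_k). \tag{1.5}$$

Theorem 2.7 of [1] states the corresponding rates $O(\sqrt\delta)$ and $O(\delta)$. As printed, the hypotheses of these theorems cannot all hold (remark 3.4). Moreover, (1.5) can fail for linear problems with arbitrarily small $v$ and $e_0$ (propositions 3.1 and 3.2). We use no result of [1].

Our two standing assumptions follow from conditions A–C of [1].

**Condition A.** The Fréchet derivatives $G'_\theta$, $G'_u$ and $B'$ exist on $\mathcal O$. There, $G'_\theta$ is Lipschitz in $\theta$ with constant $C_0\ge0$, both $G'_\theta$ and $G'_u$ are Lipschitz in $u$ with constant $C$, and $B'$ is Lipschitz with constant $C_1$.

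**Condition B.** There is $s>0$ such that $\|y\|^2\le s(\|Ly\|^2+\|My\|^2)$ for all $y\in\mathcal Y$.

The case $C_0=0$ means that $G$ is affine in $\theta$, as in many coefficient problems and in the SIRD model of [1].

For $\alpha>0$ and $\beta\ge1$ define

$$\|(x,y)\|_{\alpha,\beta}^2=\|Kx+Ly\|^2+\beta^2\|My\|^2+\alpha\|x\|^2,$$

and put $|x|_\alpha=\|(x,0)\|_{\alpha,\beta}$ and $|y|_\beta=\|(0,y)\|_{\alpha,\beta}$. The squared sine of the angle between the parameter and state subspaces is

$$\omega(\alpha,\beta)=1-\sup_{x,y\ne0}\frac{\langle Kx,Ly\rangle^2}{|x|_\alpha^2|y|_\beta^2}
=\inf_{x\ne0,\,y}\frac{\|(x,y)\|^2_{\alpha,\beta}}{|x|_\alpha^2}
=\inf_{y\ne0,\,x}\frac{\|(x,y)\|^2_{\alpha,\beta}}{|y|_\beta^2}. \tag{1.6}$$

It is nondecreasing in $\beta$, and

$$\frac{\alpha}{\|K\|^2+\alpha}\le\omega(\alpha,\beta)\le1. \tag{1.7}$$

A subscript $k$ on such a quantity means evaluation at $(\alpha_k,\beta_k)$. Our decay condition is

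$$\frac{\alpha_{k+1}}{\beta_{k+1}}\ge(1-c\,\omega_k)\frac{\alpha_k}{\beta_k}\quad\text{for all }k,\qquad\text{with a fixed }c\in(0,1). \tag{1.8}$$

Under (1.8) and a smallness condition, theorem 2.4 bounds $\|e_k\|_k$ by the sum of an initial, a source and a noise term. The constants depend on $c$ alone, and the theorem is false for $c=1$.

For the original algorithm, corollary 2.5 deduces two local results.

- The parameter error is $O(\sqrt\delta)$ under (1.8) and a small all-at-once source condition. The observation may be incomplete.
- If $\omega_*:=\inf_\alpha\omega(\alpha,1)>0$, then (1.8) and (1.4) with small $v$ give all the rates stated in [1].

To go further we use the weights and two more conditions. The second is condition D of [1].

**Condition C.** There are $p\in[0,1]$ and $C_2>0$ such that $\|(KK^*)^{p/2}Ly\|\le C_2\|My\|$ for all $y\in\mathcal Y$.

**Condition D.** We have $\alpha_k\to0$, and $\alpha_k\le a^2\alpha_{k+1}$ for some $a>1$ and all $k$.

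Condition C holds with $p=0$ if $M$ is bounded below. Positive $p$ allows the state to be observed in a weaker norm.

Under conditions A–D, take $\beta_k=b\,\alpha_k^{-p/2}$ with $b$ large. Theorem 2.6 then gives (1.5) under (1.4), for small $v$ and $e_0$, with no restriction on $a$. If also $\xi\in\mathcal R((K^*K)^\mu)$ with $1/2\le\mu\le(1+p)/2$, theorem 2.7 gives

$$\|\theta_{\mathcal K}-\hat\theta\|=O\big(\delta^{\frac{2\mu}{2\mu+1+p}}\big),\qquad
\|u_{\mathcal K}-\hat u\|=O\big(\delta^{\frac{2\mu+1}{2\mu+1+p}}\big). \tag{1.9}$$

The stopping index $\mathcal K$ is chosen without knowing $\mu$. For geometric $\alpha_k$ the whole procedure takes $O(\log(1/\delta))$ steps.

If $C_0=0$, smallness of $\|\xi\|$ replaces (1.4). Then (1.9) holds for $0<\mu\le(1+p)/2$, and the method converges for every small $\xi\perp\mathcal N(K)$.

### 1.5. Related work and outline of the paper

The predictor is Bakushinsky's iteratively regularized Gauss–Newton step [2]. The PCA was applied to reporting rates in [3]; see also the dissertation [4] on related schemes.

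For the reduced Gauss–Newton method, the standard theory under a Lipschitz condition assumes $\xi\in\mathcal R((ML^{-1}K)^*)$. Weaker sources are treated under structural restrictions on the nonlinearity [5, 6]. In the model of proposition 3.3, that range condition means $\mu=(1+p)/2$, the upper end of our interval. So (1.9) covers weaker sources than the Lipschitz theory does. That theory, in turn, gives rates beyond $\sqrt\delta$ for smoother sources, which we do not.

All-at-once Gauss–Newton methods are analysed in [7, 8] and bi-level iterations in [9], using assumptions such as the tangential cone condition. That condition is verified for several all-at-once problems in [10]. We do not assume it.

Several ideas used here come from earlier work.

- Weighting the model residual against the data residual is the basis of the penalty method of van Leeuwen and Herrmann [11]. Our weight on the data increases along the iteration.
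- Source conditions formulated through $G'_\theta$ appear in the Tikhonov theory of Ito and Jin [12].
- Linearity in the parameter is exploited by Wang [13] for globally computable statistical estimators, and by Kong, Yang and Yuan [14] for alternating collocation.
- Angles govern alternating projections [15], and descent estimates for alternating minimization of a fixed convex functional are given in [16, 17].
- Measuring nonlinearity in the norm induced by the derivative follows affine invariant Newton theory [18].
- The stopping rule is Lepskij's principle, as used by Bauer and Hohage [19].

Our analysis follows the angle along a changing family of nonlinear functionals and chooses the weight to control it.

Section 2 contains the convergence proofs. Section 3 gives the sharpness results and an application to diffusion coefficients. Section 4 discusses limitations.

## 2. Proofs of main results

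### 2.1. Auxiliary lemmas

Conditions A and B are assumed throughout section 2. In this subsection $\alpha$ and $\beta$ are fixed. Pairs $h=(x,y)$ are measured in $\|\cdot\|_{\alpha,\beta}$, written $\|h\|$. Gradients, adjoints and projections on $\mathcal X\times\mathcal Y$ refer to this norm. Single components keep their original norms.

Put $[h]=\max\{\sqrt\alpha\|x\|,\sqrt\omega\,|y|_\beta\}$. By (1.6) and condition B,

$$[h]\le\|h\|,\qquad\|x\|\le[h]/\sqrt\alpha,\qquad\|y\|\le\sqrt{s/\omega}\,[h]. \tag{2.1}$$

In particular, our norm is equivalent to the product norm. Define

$$F(q)=\big(G(q)-g,\ \beta(B(u)-d_\delta),\ \sqrt\alpha(\theta-\bar\theta)\big),\qquad
V(q)=\tfrac12\|F(q)\|^2-\tfrac12\|F(\hat q)\|^2.$$

Write $J(q)=F'(q)$. Then $J:=J(\hat q)$ is an isometry. The nonlinearity and the source are measured by

$$\Lambda=\frac{C_0}{\alpha}+2C\sqrt{\frac{s}{\alpha\omega}}+\frac{(C+\beta C_1)s}{\omega}+\frac1\eta\Big(\frac1{\sqrt\alpha}+\sqrt{\frac s\omega}\Big),\qquad
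S=\sup_{\|(x,y)\|\le1}\langle\xi,x\rangle. \tag{2.2}$$

Direct computation gives

$$\langle\nabla V(\hat q),h\rangle=\alpha\langle\xi,x\rangle+\beta^2\langle d-d_\delta,My\rangle,\qquad\|\nabla V(\hat q)\|\le\alpha S+\beta\delta. \tag{2.3}$$

**Lemma 2.1.** *Let $R\ge\alpha S+\beta\delta$ and $\zeta:=\Lambda R\le1/100$. Then the ball $\mathcal D=\{\|q-\hat q\|\le4R\}$ lies in $\mathcal O$. For $q,q+h\in\mathcal D$ and every $h'$,*

$$\|(J(q+h)-J(q))h'\|\le\Lambda[h][h'], \tag{2.4}$$

$$\|\nabla V(q+h)-\nabla V(q)-h\|\le16\zeta\|h\|, \tag{2.5}$$

$$\big|V(q+h)-V(q)-\langle\nabla V(q),h\rangle-\tfrac12\|h\|^2\big|\le8\zeta\|h\|^2. \tag{2.6}$$

**Proof.** The inclusion follows from (2.1) and the last term of $\Lambda$.

Since $G'_\theta$ is Lipschitz in $u$, the map $u\mapsto G(\theta_1,u)-G(\theta_2,u)$ has Lipschitz constant $C\|\theta_1-\theta_2\|$. Hence $G'_u$ is Lipschitz in $\theta$ with constant $C$, and $F$ is continuously differentiable. The left side of (2.4) is at most

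$$C_0\|x\|\|x'\|+C(\|x\|\|y'\|+\|y\|\|x'\|)+(C+\beta C_1)\|y\|\|y'\|,$$

so (2.1) gives (2.4).

On $\mathcal D$ we now have $\|J(q)-J\|\le4\zeta$. The first two components of $F(q)$ have joint norm at most $\beta\delta+4R(1+4\zeta)\le6R$. Write

$$\nabla V(q+h)-\nabla V(q)=J(q+h)^*\int_0^1J(q+th)h\,dt+(J(q+h)-J(q))^*F(q).$$

The first term differs from $h$ by at most $(8\zeta+16\zeta^2)\|h\|$. The third component of $J(\cdot)$ is constant, so the second term has norm at most $6\zeta\|h\|$. This proves (2.5), and integration gives (2.6). ∎

Let $P_1$ and $P_2$ be the orthogonal projections onto $\mathcal X\times\{0\}$ and $\{0\}\times\mathcal Y$. A *half-step in block $i$* maps $q$ to $q^+=q+h$, where

$$h\in\mathcal R(P_i),\qquad P_iJ(q)^*(F(q)+J(q)h)=0. \tag{2.7}$$

The predictor is the half-step in block 1 for $(\alpha_k,\beta_k)$. The corrector is the half-step in block 2 for $(\alpha_k,\beta_{k+1})$.

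**Lemma 2.2.** *In the setting of lemma 2.1, let $e=q-\hat q$ satisfy $\|e\|\le R$, and put $\gamma_i=\|P_i\nabla V(q)\|$. Then the half-step is well defined, $q^+\in\mathcal D$, and*

$$V(q^+)\le V(q)-(\tfrac12-9\zeta)\gamma_i^2,\qquad\|P_i\nabla V(q^+)\|\le21\zeta\gamma_i, \tag{2.8}$$

$$\|P_i(q^+-\hat q+\nabla V(\hat q))\|\le10\zeta[e]. \tag{2.9}$$

**Proof.** We have $\|J(q)^*J(q)-I\|\le3\zeta$. So (2.7) has a unique solution, and

$$\|h+P_i\nabla V(q)\|\le4\zeta\gamma_i,\qquad\|h\|\le1.04\,\gamma_i.$$

By (2.3) and (2.5), $\gamma_i\le(2+16\zeta)R$. Thus $\|h\|\le3R$ and $q^+\in\mathcal D$.

The first estimate in (2.8) follows from (2.6) and the identity

$$\langle\nabla V(q),h\rangle+\tfrac12\|h\|^2=\tfrac12\|h+P_i\nabla V(q)\|^2-\tfrac12\gamma_i^2.$$

The second follows from (2.5).

For (2.9), write

$$f:=F(q)+J(q)h=F(\hat q)+J(q^+-\hat q)+\rho.$$

By (2.4), $\|\rho\|\le\Lambda[e](\frac12[e]+[h])\le4\zeta[e]$. The first two components of $f$ therefore have joint norm at most $6R$, so $\|(J(q)-J)^*f\|\le6\zeta[e]$. Equation (2.7) reads

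$$P_i\big(\nabla V(\hat q)+q^+-\hat q+J^*\rho+(J(q)-J)^*f\big)=0,$$

which gives (2.9). ∎

The next lemma gives a contraction under a smallness assumption on $\zeta$ that does not depend on $\omega$.

**Lemma 2.3.** *For each $c'\in(0,1)$ there are $t>0$ and $\zeta_0\in(0,1/100]$, depending only on $c'$, with the following property. Put $W_i=V+t\|P_i\nabla V\|^2$. In the setting of lemma 2.2, if $\zeta\le\zeta_0$ and $\{i,j\}=\{1,2\}$, then a half-step in block $i$ satisfies*

$$W_i(q^+)\le(1-c'\omega)W_j(q). \tag{2.10}$$

**Proof.** Put $\ell=(c')^{1/3}$ and $t=[2(1-\ell)(1-c')]^{-1}$. Choose $\zeta_0$ with $1-18\zeta_0-882t\zeta_0^2\ge\ell$. By (2.8),

$$W_i(q^+)\le V(q)-\tfrac\ell2\gamma_i^2.$$

Decompose $\gamma:=\nabla V(q)=h_1+h_2$ with $h_1\in\mathcal R(P_1)$ and $h_2\in\mathcal R(P_2)$. By (1.6), both terms have norm at most $\|\gamma\|/\sqrt\omega$. Since $\|\gamma\|^2=\langle P_1\gamma,h_1\rangle+\langle P_2\gamma,h_2\rangle$, we obtain

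$$\omega\|\gamma\|^2\le(\gamma_1+\gamma_2)^2\le\frac{\gamma_i^2}{\ell}+\frac{\gamma_j^2}{1-\ell}.$$

Next, (2.6) with $h=-e$ gives

$$0=V(\hat q)\ge V(q)-\frac{\|\gamma\|^2}{2(1-16\zeta)}.$$

Hence $\|\gamma\|^2\ge2\ell V(q)$, whatever the sign of $V(q)$. Combining these estimates,

$$W_i(q^+)\le(1-\ell^3\omega)V(q)+\frac{\gamma_j^2}{2(1-\ell)}.$$

The last coefficient equals $(1-c')t$, which is at most $(1-c'\omega)t$. ∎

### 2.2. Convergence analysis for a general observation operator

Assume (1.8), and define

$$E_k=\alpha_k\Big(\frac{\|e_0\|_0}{\alpha_0}+\max_{j\le k}S_j\Big)+\beta_k\delta. \tag{2.11}$$

The sequence $E_k/\alpha_k$ is nondecreasing. If $E_0=0$, every iterate equals $\hat q$, so let $E_0>0$.

Put $m=1/(1-c)$ and $c'=(1+c)/2$. Take $t$ and $\zeta_0$ from lemma 2.3, and set

$$\Gamma=\max\{192m^4,\sqrt{8(2+9t)}\},\qquad\varepsilon_0=\frac{\zeta_0}{4m^2\Gamma},\qquad r_k=\Gamma E_k.$$

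Suppose that $\Lambda_kE_k\le\varepsilon_0$ for all $k\le N$. We show by induction that

$$\|e_k\|_k\le r_k,\qquad W_2(q_k;\alpha_k,\beta_k)\le r_k^2/8\qquad(k\le N). \tag{2.12}$$

For $k=0$, lemma 2.1 with $R=E_0$ gives $V(q_0)\le2E_0^2$ and $\|\nabla V(q_0)\|\le3E_0$. This implies (2.12).

Let (2.12) hold for some $k<N$. Write $\omega=\omega_k$, $\tau=\beta_{k+1}/\beta_k$ and $\nu=\alpha_{k+1}/\alpha_k$. By (1.8), $\nu/\tau\ge1-c\omega\ge1/m$. Since $\nu\le1\le\tau$, it follows that

$$\tau\le m,\qquad\tau^2-1\le2m^2\omega,\qquad1-\nu\le\omega,\qquad r_{k+1}\ge\nu r_k\ge r_k/m. \tag{2.13}$$

*The predictor.* Apply lemmas 2.2 and 2.3 at $(\alpha_k,\beta_k)$ with $R=r_k$. The point $q'=(\theta_{k+1},u_k)$ satisfies

$$\|q'-\hat q\|_k\le4r_k,\qquad W_1(q';\alpha_k,\beta_k)\le(1-c'\omega)r_k^2/8.$$

For $x=\theta_{k+1}-\hat\theta$ we therefore have $\alpha_k|\langle\xi,x\rangle|\le4r_k^2/\Gamma$.

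*Changing the parameters.* At any point with first component $\theta_{k+1}$,

$$V=\tfrac12\|G-g\|^2+\tfrac{\beta^2}2\big(\|B-d_\delta\|^2-\|d-d_\delta\|^2\big)+\tfrac\alpha2\|x\|^2+\alpha\langle\xi,x\rangle.$$

The number $\|P_1\nabla V\|$ is the norm of $V'_\theta$ dual to $|\cdot|_\alpha$, so it does not depend on $\beta$. Likewise, $\|P_2\nabla V\|$ does not depend on $\alpha$. At such points, therefore,

$$\begin{aligned}
W_1(\,\cdot\,;\alpha_k,\beta_{k+1})&\le\tau^2W_1(\,\cdot\,;\alpha_k,\beta_k)+4(\tau^2-1)r_k^2/\Gamma,\\
W_2(\,\cdot\,;\alpha_{k+1},\beta_{k+1})&\le W_2(\,\cdot\,;\alpha_k,\beta_{k+1})+4(1-\nu)r_k^2/\Gamma.
\end{aligned} \tag{2.14}$$

*The corrector.* When $\beta_k$ is replaced by $\beta_{k+1}$, the norm, $\Lambda$ and $\alpha S+\beta\delta$ grow by a factor of at most $m$, and $\omega$ does not decrease. So lemmas 2.2 and 2.3 apply to $q'$ at $(\alpha_k,\beta_{k+1})$ with $R=4mr_k$. In both half-steps,

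$$\zeta\le4m^2\Gamma\Lambda_kE_k\le\zeta_0. \tag{2.15}$$

From (2.10), (2.13) and (2.14) we get

$$W_2(q_{k+1};\alpha_{k+1},\beta_{k+1})\le\frac{r_k^2}{8}\Big(\tau^2(1-c'\omega)^2+\frac{96m^2\omega}{\Gamma}\Big).$$

By the choice of $c'$ and $\Gamma$,

$$(1-c\omega)^2-(1-c'\omega)^2\ge\frac{\omega}{2m^2}\ge\frac{96m^2\omega}{\Gamma}.$$

Hence

$$W_2(q_{k+1};\alpha_{k+1},\beta_{k+1})\le\tau^2(1-c\omega)^2r_k^2/8\le\nu^2r_k^2/8\le r_{k+1}^2/8.$$

*Recovering the norm bound.* Lemma 2.2 also gives $\|e_{k+1}\|_{k+1}\le16mr_k\le16m^2r_{k+1}$. We may thus use lemma 2.1 at $(\alpha_{k+1},\beta_{k+1})$ with $R=4m^2r_{k+1}$. By (2.3) and (2.6),

$$\tfrac14\|e_{k+1}\|_{k+1}^2-E_{k+1}\|e_{k+1}\|_{k+1}\le V(q_{k+1})\le r_{k+1}^2/8.$$

Since $E_{k+1}\le r_{k+1}/8$, this forces $\|e_{k+1}\|_{k+1}\le r_{k+1}$. The induction is complete, and with (2.1) it proves the first main theorem.

**Theorem 2.4 (General error bound).** *For every $c\in(0,1)$ there are $\Gamma,\varepsilon_0>0$, depending only on $c$, with the following property. Assume conditions A and B and the decay condition (1.8). Let $N\le\infty$, and suppose the quantities in (2.2) and (2.11) satisfy $\Lambda_kE_k\le\varepsilon_0$ for $k\le N$. Then the iterates (1.2), (1.3) are well defined for $k\le N$, and $\|e_k\|_k\le\Gamma E_k$. In particular,*

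$$\|\theta_k-\hat\theta\|\le\Gamma E_k/\sqrt{\alpha_k},\qquad\|u_k-\hat u\|\le\Gamma E_k\sqrt{s/\omega_k}.$$

**Corollary 2.5 (The original algorithm).** *Assume conditions A and B, $\beta_k\equiv1$, $\alpha_k\to0$ and (1.8). For all sufficiently small $\varepsilon>0$ the following holds. If $\|e_0\|_0\le\varepsilon$ and*

$$\xi=K^*v,\qquad L^*v+M^*w=0 \tag{2.16}$$

*with $\|v\|+\|w\|\le\varepsilon$, then, uniformly in $k$ and $\delta$ with $\delta\le\varepsilon\alpha_k$,*

$$\|\theta_k-\hat\theta\|=O(\sqrt{\alpha_k}),\qquad\|u_k-\hat u\|=O(\alpha_k/\sqrt{\omega_k}).$$

*For $\delta>0$, both errors are $O(\sqrt\delta)$ at the last such $k$.*

*If $\omega_*>0$, then (1.4) with $\|v\|\le\varepsilon$ may replace (2.16). In that case (1.5) holds, and the errors at the last such $k$ are $O(\sqrt\delta)$ and $O(\delta)$.*

**Proof.** By (1.7), $\alpha_k/\omega_k\le\|K\|^2+\alpha_0$, so $\alpha_k\Lambda_k$ is bounded. Under (2.16),

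$$\langle\xi,x\rangle=\langle v,Kx+Ly\rangle+\langle w,My\rangle,$$

which gives $S_k\le\varepsilon$. Under (1.4), formula (1.6) gives $S_k\le\varepsilon/\sqrt{\omega_*}$. In either case $E_k\le\mathrm{const}\cdot\varepsilon\alpha_k$ while $\delta\le\varepsilon\alpha_k$, so theorem 2.4 applies. At the last such index, $\alpha_k\le m\alpha_{k+1}<m\delta/\varepsilon$. ∎

Admissible sequences can be chosen without knowing $\omega$. By (1.7), the sequence $\alpha_k=\alpha_0k_0/(k+k_0)$ with $\alpha_0k_0>\|K\|^2$ satisfies (1.8) for $\beta_k\equiv1$ and $c$ close to 1.

### 2.3. Convergence rates and stopping for the weighted algorithm

Assume now conditions A–D, and choose

$$\beta_k=b\,\alpha_k^{-p/2},\qquad b\ge\max\{\alpha_0^{p/2},\,8a^4C_2\}. \tag{2.17}$$

Let $\|e_0\|_0\le\varepsilon$, and consider two cases:

- **(i)** $\xi=K^*v$ with $\|v\|\le\varepsilon$. Put $\mu_0=1/2$.
- **(ii)** $C_0=0$ and $\|\xi\|\le\varepsilon$. Put $\mu_0=0$.

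Let $\delta$ be small enough that the set in

$$N=\sup\{k\ge0:\ \beta_k\delta\le\varepsilon\alpha_k^{\mu_0+1/2}\} \tag{2.18}$$

is nonempty. For exact data, $N=\infty$. Define

$$\psi(\alpha)=\big\|[\alpha(K^*K+\alpha I)^{-1}]^{(1+p)/2}\xi\big\|,$$

$$\Psi_k=2a^3\psi(\alpha_k)+2\alpha_0^{-3/2}\|e_0\|_0\,\alpha_k,\qquad\Phi_k=2\beta_k\delta/\sqrt{\alpha_k}. \tag{2.19}$$

The function $\psi$ is nondecreasing, and $\psi(\alpha)/\alpha$ is nonincreasing.

*The weight controls the angle.* Put $\kappa=a^{-4}/8$. For $\sigma\ge0$ we have $\sigma/(\sigma+\alpha)\le(\sigma/\alpha)^p$. Spectral calculus and condition C give

$$\|(K^*K+\alpha_kI)^{-1/2}K^*Ly\|\le\alpha_k^{-p/2}C_2\|My\|\le\kappa|y|_{\beta_k}.$$

Therefore

$$|\langle Kx,Ly\rangle|\le\kappa|x|_{\alpha_k}|y|_{\beta_k},\qquad\omega_k\ge1-\kappa^2\ge\tfrac12. \tag{2.20}$$

With $c=1-a^{-3}/2$ we have $1-c\omega_k\le a^{-3}\le(\alpha_{k+1}/\alpha_k)^{1+p/2}$. Thus (1.8) holds.

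*Smallness.* Because $p\le1$ and $\omega_k\ge1/2$, there is a constant $C_*$ such that

$$\Lambda_k\le\frac{C_0}{\alpha_k}+\frac{C_*}{\sqrt{\alpha_k}}.$$

By (1.6), we also have

$$\max_{j\le k}S_j\le\sqrt2\,\|(K^*K+\alpha_kI)^{-1/2}\xi\|.$$

The last norm is at most $\varepsilon$ in case (i) and $\varepsilon/\sqrt{\alpha_k}$ in case (ii). Hence $E_k\le\mathrm{const}\cdot\varepsilon\alpha_k^{\mu_0+1/2}$ for $k\le N$, and in both cases $\Lambda_kE_k\le\mathrm{const}\cdot\varepsilon$.

For small $\varepsilon$, theorem 2.4 applies. By (2.15), we may also assume $10\zeta\le\kappa$ in every half-step.

*A sharper recursion.* Put

$$\chi_k=\max\{\sqrt{\alpha_k}\|\theta_k-\hat\theta\|,\ |u_k-\hat u|_{\beta_k}\}.$$

Fix $k<N$. Write $\alpha=\alpha_k$, $\psi=\psi(\alpha)$, $x=\theta_{k+1}-\hat\theta$ and $z=-\alpha(K^*K+\alpha I)^{-1}\xi$. Spectral calculus gives

$$\|z\|\le\psi,\qquad\|(K^*K)^{(1-p)/2}z\|\le\alpha^{(1-p)/2}\psi.$$

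By the polar decomposition of $K$ and condition C, every $y\in\mathcal Y$ satisfies

$$|\langle Kz,Ly\rangle|\le\alpha^{(1-p)/2}\psi\,C_2\|My\|\le\kappa\sqrt\alpha\,\psi\,|y|_{\beta_k}. \tag{2.21}$$

For the predictor, test (2.9) against $(x-z,0)$. By (2.3) and $[e_k]\le\chi_k$,

$$|x-z|_\alpha^2+\langle K(x-z),L(u_k-\hat u)\rangle\le\kappa\chi_k|x-z|_\alpha.$$

With (2.20), this yields

$$|x-z|_\alpha\le2\kappa\chi_k,\qquad\sqrt\alpha\|x\|\le\sqrt\alpha\,\psi+2\kappa\chi_k. \tag{2.22}$$

Since $\beta_{k+1}\le a\beta_k$, the input $q'$ of the corrector satisfies $[q'-\hat q]\le\sqrt\alpha\,\psi+a\chi_k$ at $(\alpha_k,\beta_{k+1})$. Test (2.9) against $(0,u_{k+1}-\hat u)$ and split $x=(x-z)+z$. From (2.3) and (2.20)–(2.22),

$$|u_{k+1}-\hat u|_{\beta_{k+1}}\le2\kappa^2\chi_k+\kappa\sqrt\alpha\,\psi+\beta_{k+1}\delta+\kappa(\sqrt\alpha\,\psi+a\chi_k).$$

Together with (2.22) and the value of $\kappa$, this gives

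$$\chi_{k+1}\le\tfrac12a^{-3}\chi_k+\sqrt{\alpha_k}\,\psi(\alpha_k)+\beta_{k+1}\delta.$$

By the definition of $\Psi_k$,

$$\chi_0\le\sqrt{\alpha_0}\Psi_0,\qquad\psi(\alpha_k)\le\tfrac12a^{-3}\Psi_k,\qquad\sqrt{\alpha_k}\Psi_k\le a^3\sqrt{\alpha_{k+1}}\Psi_{k+1}.$$

Induction now yields $\chi_k\le\sqrt{\alpha_k}\Psi_k+2\beta_k\delta$. With condition B, this proves the second main theorem.

**Theorem 2.6 (Weighted algorithm).** *Assume conditions A–D and (2.17). Let $\varepsilon>0$ be sufficiently small, depending only on $\alpha_0$, $b$ and the constants in those conditions. Suppose that $\|e_0\|_0\le\varepsilon$ and that (i) or (ii) holds. Then, with the notation (2.18) and (2.19),*

$$\|\theta_k-\hat\theta\|\le\Psi_k+\Phi_k,\qquad\|u_k-\hat u\|\le\sqrt{s\alpha_k}\,(\Psi_k+\Phi_k)\qquad(k\le N). \tag{2.23}$$

If $\xi=(K^*K)^\mu w$ with $0<\mu\le(1+p)/2$, then

$$\psi(\alpha)\le\alpha^\mu\|w\|,\qquad\Psi_k=O(\alpha_k^\mu). \tag{2.24}$$

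Since $\mathcal R(K^*)=\mathcal R((K^*K)^{1/2})$, case (i) with exact data gives (1.5).

For $\delta>0$, let $\mathcal K$ be the smallest $k\le N$ such that

$$\|\theta_k-\theta_j\|\le4\Phi_j\quad\text{and}\quad\|u_k-u_j\|\le4\sqrt{s\alpha_j}\,\Phi_j\qquad\text{for all }k\le j\le N. \tag{2.25}$$

**Theorem 2.7 (A posteriori stopping).** *Under the assumptions of theorem 2.6,*

$$\|\theta_{\mathcal K}-\hat\theta\|\le6a^2\min_{k\le N}(\Psi_k+\Phi_k),\qquad
\|u_{\mathcal K}-\hat u\|\le6a^2\min_{k\le N}\sqrt{s\alpha_k}\,(\Psi_k+\Phi_k).$$

*Moreover, as $\delta\to0$:*

1. *If $\xi\perp\mathcal N(K)$, then $q_{\mathcal K}\to\hat q$.*
2. *If $\xi\in\mathcal R((K^*K)^\mu)$ with $\mu>0$ and $\mu_0\le\mu\le(1+p)/2$, then the rates (1.9) hold.*
3. *If $\alpha_k=\alpha_0a^{-2k}$, then $N=O(\log(1/\delta))$.*

**Proof.** The sequence $\Psi_k$ is nonincreasing, and $\Phi_k\le\Phi_{k+1}\le a^2\Phi_k$. Let $n$ be the first index not exceeding $N$ with $\Psi_n\le\Phi_n$, or $n=N$ if there is none. By (2.23), $n$ satisfies (2.25). Hence $\mathcal K\le n$ and

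$$\|\theta_{\mathcal K}-\hat\theta\|\le\Psi_n+5\Phi_n.$$

For $k<n$ we have $\Psi_n\le\Psi_k$ and $\Phi_n\le a^2\Phi_{n-1}\le a^2\Psi_k$. For $n<k\le N$ we have $\Psi_n\le\Phi_n\le\Phi_k$. The case $k=n$ is immediate, so the first bound follows.

The sequences $\sqrt{\alpha_k}\Psi_k$ and $\sqrt{\alpha_k}\Phi_k$ have the same monotonicity and ratio properties. The same argument therefore gives the second bound.

If $\xi\perp\mathcal N(K)$, then $\Psi_k\to0$ by the spectral theorem. As $\delta\to0$, we have $N\to\infty$ and $\Phi_k\to0$ for each fixed $k$. This proves statement 1.

For statement 2, take the last $k$ with $\beta_k\delta\le\varepsilon\alpha_0^{\mu_0-\mu}\alpha_k^{\mu+1/2}$. Then $k\le N$, and condition D gives $\alpha_k\asymp\delta^{2/(2\mu+1+p)}$. Now use (2.24).

Statement 3 follows from (2.18). ∎

## 3. Study of sharpness and of a coefficient problem

### 3.1. Limits of the algorithm

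**Proposition 3.1.** *Theorem 2.4 is false for $c=1$. Moreover, (1.5) can fail for $\beta_k\equiv1$ under conditions A–D and (1.4), with $v$ and $e_0$ arbitrarily small.*

**Proof.** On $\mathbb R$, take $G(\theta,u)=u-\theta$, $B(u)=u$, $g=d=\delta=0$ and $\beta_k\equiv1$. Then

$$1-\omega_k=\frac1{2(1+\alpha_k)},\qquad u_{k+1}=(1-\omega_k)(u_k+\alpha_k\bar\theta).$$

The sequence $\alpha_{k+1}=(1-\omega_k)\alpha_k$ satisfies condition D and (1.8) with $c=1$. It gives

$$u_k/\alpha_k=u_0/\alpha_0+k\bar\theta,$$

which is unbounded whenever $\bar\theta\ne0$. On the other hand, $E_k/\alpha_k\le\|e_0\|_0/\alpha_0+\sqrt2|\bar\theta|$ can be made arbitrarily small, and $\alpha_k\Lambda_k$ is bounded. ∎

The next result shows that the extra assumptions in corollary 2.5 are needed. It covers the sequences $\alpha_k=\alpha_0k^{-r}$ used in the experiments of [1].

**Proposition 3.2.** *Assume conditions A and B with $C_0=0$. Let $\beta_k\equiv1$, $\delta=0$, $\alpha_k\to0$ and $\alpha_{k+1}/\alpha_k\to1$.*

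1. *If $\xi=K^*\tilde v$ and the iterates satisfy (1.5), then (2.16) holds for some $v,w$.*
2. *If for every sufficiently small $\tilde v$ some starting point yields (1.5) with $\xi=K^*\tilde v$, then $\omega_*>0$.*

**Proof.** For large $k$ put

$$x_k=\theta_k-\hat\theta,\quad y_k=\frac{u_k-\hat u}{\alpha_k},\quad K_k=G'_\theta(q_k),\quad v_k=\frac{g-G(\theta_{k+1},u_k)}{\alpha_k}.$$

The sequence $y_k$ is bounded, and $\|K_k-K\|=O(\alpha_k)$. Since $G$ is affine in $\theta$, both $K_kx_{k+1}$ and $Kx_{k+1}$ are of the form $-\alpha_k(v_k+O(1))$. The predictor equation reads

$$K_k^*v_k=K^*\tilde v+x_{k+1}.$$

Pairing it with $x_{k+1}$ gives $\|v_k\|^2\le\mathrm{const}\,(1+\|v_k\|)$. So $v_k$ is bounded, and $K^*v_k\to\xi$.

The vectors $w_k=[d-B(u_k)-B'(u_k)(u_{k+1}-u_k)]/\alpha_k$ are also bounded. Dividing the corrector equation by $\alpha_k$ and using $\alpha_{k+1}/\alpha_k\to1$, we obtain

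$$L^*v_k+M^*w_k=L^*L(y_{k+1}-y_k)+o(1).$$

The Cesàro means of the right side tend to zero. Any weak cluster point of the Cesàro means of $(v_k,w_k)$ therefore satisfies (2.16).

For statement 2, scaling shows that every $\tilde v\in\mathcal Z$ admits $v,w$ with

$$\langle\tilde v,Kx\rangle=\langle v,Kx+Ly\rangle+\langle w,My\rangle\quad\text{for all }x,y.$$

By the uniform boundedness principle, $\|Kx\|^2\le C'(\|Kx+Ly\|^2+\|My\|^2)$ for some $C'\ge1$. Then (1.6) gives $\omega_*\ge1/C'$. ∎

If $L$ is invertible, $\omega_*>0$ implies that $ML^{-1}$ is bounded below on $\mathcal R(K)$. To see this, take $y=-L^{-1}Kx$ in (1.6) and let $\alpha\to0$. In that situation, $\omega_*=0$ whenever $M$ is compact and $K$ has infinite rank.

**Proposition 3.3.** *On $\ell^2$, let $D=\operatorname{diag}(2^{-j})$, $G(\theta,u)=u-D\theta$, $B(u)=D^pu$ and $g=\bar\theta=0$, with $p\in[0,1]$. For $\mu,\varrho>0$, let $\mathcal M=\{D^{2\mu}w:\|w\|\le\varrho\}$.*

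1. *No reconstruction method has worst-case errors on $\mathcal M$ of smaller order than (1.9).*
2. *For each $A>0$ there is $c_A>0$ with the following property. For all small $\delta$ there is $\hat\theta\in\mathcal M$ such that the unweighted algorithm, with $q_0=0$, $d_\delta=d$ and any positive $\alpha_k$, satisfies*

$$\|\theta_k-\hat\theta\|>A\,\delta^{\frac{2\mu}{2\mu+1+p}}\qquad\text{for all }k\le c_A\,\delta^{-\frac{2p}{2\mu+1+p}}.$$

**Proof.** Write $\sigma=2^{-j}$ and $\vartheta=\varrho\sigma^{2\mu}$, and let $\mathbf e_j$ be the $j$th unit vector.

For statement 1, take the largest $\sigma$ with $\sigma^{1+p}\vartheta\le\delta$. Both parameters $\pm\vartheta\mathbf e_j$ are compatible with $d_\delta=0$. The worst-case errors are thus at least $\vartheta$ and $\sigma\vartheta$, which have the orders in (1.9).

For statement 2, take the smallest $\sigma$ with $\vartheta>2A\delta^{2\mu/(2\mu+1+p)}$, and let $\hat\theta=\vartheta\mathbf e_j$. The $j$th coordinates of the iterates obey

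$$\theta_{k+1}=\frac{\sigma u_k}{\sigma^2+\alpha_k},\qquad u_{k+1}=\frac{\sigma\theta_{k+1}+\sigma^{1+2p}\vartheta}{1+\sigma^{2p}}.$$

By induction, $0\le u_k\le k\sigma^{1+2p}\vartheta$ and $0\le\theta_k\le k\sigma^{2p}\vartheta$. So the error is at least $\vartheta/2$ for $k\le\sigma^{-2p}/2$. Finally, $\sigma\asymp\delta^{1/(2\mu+1+p)}$. ∎

This model satisfies conditions A–C with $C_0=0$. For small $\varrho$ and $\mu\le(1+p)/2$, theorem 2.7 applies with the same start $q_0=0$. The weighted algorithm therefore reaches the optimal order in $O(\log(1/\delta))$ steps.

### 3.2. Application to a diffusion coefficient

On the torus $\mathbb T^n$, let $r>n/2$ and $r\ge1$. Take

$$\mathcal X=H^r,\quad\mathcal Y=H^1,\quad\mathcal Z=H^{-1},\quad\mathcal H=L^2,$$

$$G(\theta,u)=-\nabla\cdot(\theta\nabla u)+u,\qquad B(u)=u.$$

**Proposition 3.5.** *If $\min\hat\theta>0$ and $\hat u\in H^{r+1}$, then conditions A–C hold with $C_0=0$ and $p=1/r$.*

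**Proof.** Condition A follows from bilinearity and the embedding $H^r\subset L^\infty$. Condition B follows from the coercivity of $L$.

Let $Q=(I-\Delta)^{-1/2}$, acting on $\mathcal Z$. Since $H^r$ is an algebra, $Kx=-\nabla\cdot(x\nabla\hat u)$ maps $H^r$ boundedly into $H^{r-1}$. Thus $Q^{-r}K:\mathcal X\to\mathcal Z$ is bounded, and $KK^*\le\mathrm{const}\cdot Q^{2r}$.

The Löwner–Heinz inequality states that $0\le A_1\le A_2$ implies $A_1^p\le A_2^p$ for $0<p\le1$. With $p=1/r$ it gives

$$\|(KK^*)^{p/2}Ly\|_{\mathcal Z}\le\mathrm{const}\,\|Ly\|_{H^{-2}}.$$

Multiplication by $\hat\theta\in H^r$ is bounded on $H^1$, so $L:H^2\to L^2$ is bounded. By symmetry and duality, $\|Ly\|_{H^{-2}}\le\mathrm{const}\,\|y\|_{L^2}$. This is condition C. ∎

Case (ii) of theorem 2.7 now applies. In any dimension, the weighted algorithm recovers the coefficient locally in $H^r$ from noisy $L^2$ data, using $O(\log(1/\delta))$ steps. No lower bound on $|\nabla\hat u|$ is needed. Apart from smallness, the only requirement on $\xi$ is $\xi\perp\mathcal N(K)$. It says that $\hat\theta$ is the coefficient closest to $\bar\theta$ among those producing the state $\hat u$.

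## 4. Conclusions and discussion

We first make precise the relation to the original theorem.

**Remark 3.4 (On the hypotheses in [1]).** Equation numbers and symbols in this remark are those of [1]. Estimate (2.25) omits the term $C\|u_k-\hat u\|$ coming from (2.3). This term carries the coupling between the two half-steps.

Independently, hypotheses (2.40) and (2.41) are incompatible. Put $\lambda_1=\lambda-C\varepsilon a$, which is positive because $l_1>0$. By (2.39),

$$Y:=\sqrt{\lambda/(s\alpha_0)}-2\lambda_1-\varepsilon a^2C/2=\tfrac32Ca^2\sqrt{\lambda\alpha_0}\,l_2.$$

Then (2.40) gives

$$6(a+1)^2\lambda_1^2\le Y^2\le\tfrac32Ca^2\lambda l_2/\sqrt s,$$

while (2.41) gives $a^2l_2\le2\lambda_1^2/(\lambda C^2)$. Together they imply $2(a+1)^2C\sqrt s\le1$. But (1.13) and (1.14) imply $C\sqrt s\ge1$.

In the present analysis, the coupling is measured by the angle between the parameter and state subspaces. Theorem 2.4 converts this angle into a local error bound, with the sharp range $c<1$ in the decay condition. Under the link condition, an explicit weight keeps the angle large. The iteration then retains its two separate linear solves per step and reaches the rates (1.9) in logarithmically many steps.

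All our convergence results are local. The choice of $b$ and the stopping rule require bounds on the constants of the problem, although not the exponent $\mu$. Optimality is proved in the worst case over a class, not for each individual problem. We obtain no parameter rate beyond $O(\sqrt\delta)$. Condition C generally fails for observations on a boundary or a subdomain; corollary 2.5 still applies there, but we do not prove a logarithmic step count.
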